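# First-Order Optimal Network Anomaly Detection under Gaussian Differential Privacy, with a π/2 Feedback Gain in Large High-Privacy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kurt, Yılmaz, Wang, and Mosterman proposed detecting network anomalies from the secure sum of $N$ local p-values, each perturbed by Gaussian noise of variance $\sigma^2$. Their delay bound is linear in $\log\zeta$, where $\zeta$ is the false alarm period. We determine the first-order minimax delay over all protocols with the same Gaussian differential privacy guarantees. We assume independent p-values that are uniform before the anomaly and ideal secure summation, and we constrain both the mean and the median time to a false alarm. With feedback from the operator, a two-stage protocol matches the best trusted curator whenever the optimal delay diverges, its logarithm is $o(\sqrt{\log\zeta})$, and the mean decrease $\gamma$ stays away from $1/2$. Without feedback, the minimax delay is larger by exactly $\pi/2$ to first order, in a high-privacy regime with $N\gg\log\zeta$. A cosine filter attains this value, and no nonlinear processing at independently randomized nodes improves on it. In particular, for fixed $\theta=\sigma/\sqrt N$ and $\gamma$, with $N\gg\log\zeta$, the optimal delay is asymptotic to $\theta\sqrt{2\log\zeta}/(1-\sqrt{1-2\gamma})$ with feedback and to $\pi/2$ times this without it.

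**Index Terms**—Network anomaly detection, quickest change detection, Gaussian differential privacy, feedback, minimax delay.

## I. INTRODUCTION

The operator of a large network must notice attacks early, but is often not entitled to see the measurements that reveal them. A utility, for example, needs to detect tampering with smart meters without learning what a household consumed at a given moment. Noise added at the nodes protects the measurements and delays the alarm. This paper asks how much of that delay is unavoidable, and whether the operator can reduce it by sending requests to the nodes.

### A. Background

Quickest change detection minimizes the worst-case average detection delay (ADD) for a given average false alarm period (FAP) $\zeta$. For known distributions, the optimal delay is asymptotically $\log\zeta$ divided by a Kullback-Leibler (KL) divergence [2]. The cumulative sum (CUSUM) algorithm [3] attains it.

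Differential privacy (DP) limits the influence of one data entry on a released output [4]. Gaussian DP (GDP) [5] requires neighboring inputs to be at least as hard to distinguish as two shifted normal laws. It describes the protection given by Gaussian noise exactly, so it allows other protocols to be compared with a Gaussian perturbation scheme at equal privacy.

### B. Related Work

Our starting point is the scheme of Kurt et al. [1]. Each node perturbs its current p-value, the operator learns the network average, and a generalized CUSUM algorithm looks for a mean decrease. Under a Gaussian approximation, [1] gives a lower bound on the FAP and an upper bound on the ADD. These yield a delay of order $\log\zeta$. No lower bound for other private protocols is given.

Private change detection with a trusted curator was studied in [6], [7]. Xie and Zhang [8] gave a pure-DP CUSUM algorithm that is first-order optimal when privacy is weak. Zhang, Xie, and Zhang [9] extended its FAP and ADD bounds to multiple streams with known distributions. For simple hypothesis testing under pure DP, Jacobsen et al. [10] found the exact evidence rate, a minimum of KL divergence plus a total variation penalty. Locally private change detection is treated in [11], [12]. These works use other privacy notions, so their bounds are not numerically comparable with ours. To our knowledge, neither a sharp minimax delay in the model of [1] nor the value of feedback in that model was known.

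We use several earlier ideas. Filtering before and after perturbation was developed for mean squared error by Le Ny and Pappas [13]. Clipped scores come from robust testing [14] and were used for privacy in [7], [10]. Our curator lower bound adapts the intermediate-distribution coupling of [7], [10] to GDP. Both lower bounds select a window with few false alarms, as Lai does [15]. Saving the privacy budget for queries that appear to exceed a threshold is in the spirit of the sparse vector technique [4].

### C. Contributions

We keep the privacy guarantees of [1] and optimize over the whole protocol. For independent, nominally uniform scores, with the mean and median false alarm times constrained, we obtain the following.

- We give a one-way protocol and a feedback protocol with nonasymptotic FAP and ADD bounds. The anomaly may vary across nodes and over time.
- We find the first-order minimax ADD with feedback, under the growth conditions called Regime I below. One protocol attains it over a whole range of anomaly sizes. A trusted curator who knows the size cannot do better.
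- We prove that the one-way minimax ADD is asymptotically $\pi/2$ times larger in the large-network, high-privacy Regime II. The lower bound allows arbitrary node algorithms with memory and independent randomness.
- For fixed $\sigma/\sqrt N$ and $\gamma$, with $N\gg\log\zeta$, both protocols reduce the order of the delay in [1] from $\log\zeta$ to $\sqrt{\log\zeta}$.

### D. Organization

Section II formulates the problem, and Section III gives the protocols. Section IV contains their analysis and the main result, Theorem 6. Section V compares the delays with [1], and Section VI concludes. Proofs are in the Appendix. We write $\Phi$ for the standard normal distribution function and $a\sim b$ for $a/b\to1$. Table I lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\tau$, $\Gamma$ | Change-point, stopping time |
| $N$, $\sigma$ | Network size, noise level defining the privacy requirement |
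| $\gamma$ | Guaranteed mean decrease, $0<\gamma<1/2$ |
| $L$ | $\log\zeta$, where $\zeta>1$ |
| $m$ | $1-\sqrt{1-2\gamma}$, which lies in $[\gamma,2\gamma]$ |
| $D_0$ | $\sigma\sqrt{2L/N}/m$ |
| $D^*$ | Benchmark delay, Eq. (5) |

TABLE I: Notation.

## II. PROBLEM DESCRIPTION

In round $t\ge1$, node $n\in\{1,\dots,N\}$ obtains a score $p_{t,n}\in[0,1]$. All scores are independent. For $t<\tau$ they are uniform, as in the large-training-set limit of [1]. An *anomaly of size $\gamma$* is any choice of post-change laws such that

$$\frac1N\sum_{n=1}^N\mathbb E[p_{t,n}]\le\frac12-\gamma\qquad\text{for all }t\ge\tau .$$

Let $\mathcal F_t$ contain the scores and all protocol randomness through round $t$. The worst-case ADD is

$$J_\gamma(\Gamma)=\sup\ \operatorname{ess\,sup}\ \mathbb E_\tau\big[(\Gamma-\tau+1)^+\mid\mathcal F_{\tau-1}\big],\tag{1}$$

where the supremum is over $\tau$ and anomalies of size $\gamma$. A detector is *$\zeta$-reliable* if

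$$\mathbb E_\infty[\Gamma]\ge\zeta\qquad\text{and}\qquad\mathbb P_\infty(\Gamma\le\zeta)\le\tfrac12 .\tag{2}$$

The second condition is absent from [1], and our lower bounds use it. It excludes rules that usually raise an early false alarm and owe their large mean to rare long runs; see [16].

**Definition:** A mechanism $\mathcal M$ is *$\mu$-GDP* if, for all inputs $x,x'$ differing in one entry and all tests $\phi$ with values in $[0,1]$,

$$\mathbb E\,\phi(\mathcal M(x'))\le\Phi\big(\Phi^{-1}(\mathbb E\,\phi(\mathcal M(x)))+\mu\big).\tag{3}$$

For streams, this is required over every finite horizon.

As in [1], secure summation is an ideal primitive: the nodes send masked values to the operator and data-independent keys to an auxiliary node, and the operator learns only the sum. The scheme of [1] submits $p_{t,n}+\mathcal N(0,\sigma^2)$, so it has the following two properties.

- **(P1)** Whatever instructions a node receives, its outgoing messages are $(1/\sigma)$-GDP in its scores. This protection survives disclosure of the keys.
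- **(P2)** The operator's entire view, including $\Gamma$, is $1/(\sigma\sqrt N)$-GDP in the array of all scores.

A protocol is *one-way* if each node's messages through round $t$ depend only on its own scores through round $t$ and its own randomness. The randomness of different parties is independent, and the stopping decision depends on the scores only through these messages. The scheme of [1] is one-way. A *feedback* protocol may also send messages to the nodes within each round.

Let $J^{\rm fb}$ be the infimum of $J_\gamma$ over all $\zeta$-reliable protocols satisfying (P1) and (P2). Let $J^{\rm ow}$ be the infimum over those that are one-way. We seek both quantities to first order.

## III. SOLUTION APPROACH

Both protocols clip the scores and combine them over time before adding noise. They differ in how they spend the privacy budget of a score. The first spreads it according to a fixed profile. The second holds most of it until the operator requests it.

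### A. Local Data Processing

For $0<b\le1$, define $u_b(p)=(1-p/b)^+\in[0,1]$. Its nominal mean is $b/2$, and its nominal log-moment generating function is

$$\Lambda_b(\lambda)=\log\Big(1-b+b\,\frac{e^\lambda-1}{\lambda}\Big).$$

Since $u_b(p)\ge1-p/b$, an anomaly of size $\gamma$ gives

$$\frac1N\sum_n\mathbb E[u_b(p_{t,n})]\ge a_b\triangleq1-\frac{1/2-\gamma}{b},\qquad t\ge\tau.\tag{4}$$

The guaranteed shift $a_b-b/2$ is largest at $b=1-m$, where it equals $m$. With $\psi(\lambda,b)=\lambda a_b-\Lambda_b(\lambda)$, define

$$D^*=D^*(\gamma)\triangleq\min_{\substack{\lambda>0,\ 0<b\le1\\ \psi(\lambda,b)>0}}\frac{L/N+\sigma^2\lambda^2/2}{\psi(\lambda,b)} .\tag{5}$$

**Lemma 1:** The minimum in Eq. (5) is attained, and $D^*$ is continuous and nonincreasing in $\gamma$. Let $(\lambda,b)$ be a minimizer, and let $R$ have density $e^{\lambda u_b-\Lambda_b(\lambda)}$ with respect to the uniform law $U$. Put $L_1=ND^*\,\mathrm{KL}(R\|U)$ and $L_2=N\sigma^2\lambda^2/2$. Then:

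(a) $R(p>b)=\sigma^2\lambda/D^*$, $\ \mathbb E_R[p\,\mathbb I\{p\le b\}]=1/2-\gamma$, and $L_1+L_2=L$.

(b) If $\gamma\le\bar\gamma<1/2$, then $\lambda\le C$ and $ND^*\lambda^2\le CL$, where $C$ depends only on $\bar\gamma$.

(c) $D_0\le D^*\le D_0+L/(2Nm^2)$.

*Proof.* See Appendix A. ∎

### B. One-Way Detection with a Cosine Filter

For a window length $w$, let $\varphi=\pi/(4w+2)$ and

$$c_k=\frac{2\cos((2k+1)\varphi)}{\sqrt{2w+1}}\quad(0\le k<w),\qquad s_w=\frac1{2\sin\varphi}.$$

All $c_k$ are positive, $s_w\ge2w/\pi$, and $s_w\sim2w/\pi$. Applying $\sum_{k=0}^r\cos((2k+1)x)=\sin(2(r+1)x)/(2\sin x)$ at $x=2\varphi$ and $x=\varphi$ gives

$$\sum_{k<w}c_k^2=1,\qquad \bar c_r\triangleq\sum_{k\le r}c_k=s_wc_{w-1-r},\qquad\sum_{r=k}^{w-1}\bar c_r=s_w^2c_k .\tag{6}$$

The third identity follows by using the second twice. Thus $c$ is the classical leading singular vector of the partial-sum matrix.

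**Algorithm 1** (one-way). Set $b=1-m$, $\ \varsigma^2=N(\sigma^2+w/4)$, and $h=N\sqrt w+\varsigma\sqrt{2\log(2\zeta)}$. In round $t$:

1. Node $n$ computes $x_{t,n}=u_b(p_{t,n})-b/2$ and
$$f_{t,n}=\max_{0\le k\le\min(w,t)}\ \sum_{i=0}^{k-1}c_i\,x_{t-i,n}.$$
2. It draws fresh noise $v_{t,n}\sim\mathcal N(0,\sigma^2)$. The operator learns $y_t=\sum_n(f_{t,n}+v_{t,n})$.
3. If $t\ge w$ and $G_t\triangleq\sum_{i<w}c_iy_{t-i}\ge h$, the operator declares an anomaly.

The noise and the communication pattern are those of [1]. The maximum in step 1, borrowed from the CUSUM algorithm, prevents unfavorable pre-change scores from masking the anomaly.

### C. Screening and Confirmation with Feedback

Choose $\kappa\in(0,1/2]$, put $K=\lceil1/\kappa\rceil$, and choose levels $\gamma_1,\dots,\gamma_M\in(0,1/2)$. Let $(\lambda_i,b_i)$ minimize Eq. (5) at $\gamma_i$, and set

$$B_i=\Big\lceil\frac{(1+2\kappa)D^*(\gamma_i)}{K}\Big\rceil,\qquad w_i=KB_i,\qquad g_i=\frac{\kappa L}{4\lambda_i},$$

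$$\lambda_ih_i=\log(2M\zeta)+Nw_i\Lambda_{b_i}(\lambda_i)+\frac{N\sigma^2\lambda_i^2}{2(1-\kappa)} .\tag{7}$$

Let $T_{t,i}=\sum_n\sum_{s=t-w_i+1}^tu_{b_i}(p_{s,n})$. The operator obtains a noisy copy of $T_{t,i}$ when each node perturbs its inner sum and submits it to secure summation.

**Algorithm 2** (feedback). Initialize $t_c=0$. In round $t$:

1. *Screening.* For every $i$ such that $B_i$ divides $t$ and $t\ge w_i$, each node adds fresh Gaussian noise of variance $\sigma^2KM/\kappa$. The operator learns $T_{t,i}+S_{t,i}$, where $S_{t,i}$ is the total noise.
2. *Request.* If some such $i$ has $T_{t,i}+S_{t,i}\ge h_i+2g_i$ and $t-w_i\ge t_c$, the operator broadcasts the smallest one. Otherwise the round ends.
3. *Confirmation.* Each node verifies $t-w_i\ge t_c$, sets $t_c=t$, and submits the same local sum with fresh Gaussian noise of variance $\sigma^2/(1-\kappa)$. The operator learns $T_{t,i}+V_{t,i}$ and declares an anomaly if this is at least $h_i$.

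## IV. ANALYSIS

We first establish privacy and nonasymptotic performance bounds. We then give the matching lower bounds.

### A. Differential Privacy

We use the following known properties of GDP.

**Lemma 2:**

(a) [5] GDP is preserved by post-processing. A $\mu$-GDP mechanism satisfies Eq. (3) with $k\mu$ for inputs differing in $k$ entries. Adding $\mathcal N(0,s^2I)$ to a vector of Euclidean sensitivity at most one is $(1/s)$-GDP.

(b) Let two coupled random inputs of a $\mu$-GDP mechanism differ in a random number $k$ of entries, and let $P,P'$ be the output laws. These laws are mutually absolutely continuous. For convex $F\ge0$ and an independent standard normal $\omega$,

$$\mathbb E_P\,F(dP'/dP)\le\mathbb E\,F\big(e^{k\mu\omega-k^2\mu^2/2}\big).\tag{8}$$

(c) [17], [18] Fix two neighboring inputs. Suppose that the $j$th release, given the earlier ones, satisfies Eq. (3) for this pair in both directions, with a parameter $\mu_j$ determined by the earlier releases. If always $\sum_j\mu_j^2\le\mu^2$, the whole transcript satisfies Eq. (3) for this pair.

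For deterministic inputs, (b) follows from (a) and Blackwell's theorem, as in [5]: one Markov kernel maps $\mathcal N(0,1)$ and $\mathcal N(k\mu,1)$ to the two output laws. Joint convexity of $F$-divergences extends it to random inputs.

**Theorem 1:** Algorithms 1 and 2 satisfy (P1) and (P2).

*Proof.* See Appendix B. ∎

In particular, for $\epsilon,\delta\in(0,1)$, the calibration $\sigma^2=2\log(1.25/\delta)/(N\epsilon^2)$ of [1] makes the operator's view $(\epsilon,\delta)$-DP in both protocols.

### B. Anomaly Detection Performance

*1) False alarms:* The next bound holds for every network size and noise level.

**Theorem 2:** Both algorithms satisfy $\mathbb P_\infty(\Gamma\le t)\le t/(2\zeta)$ for all $t\ge0$. Hence both are $\zeta$-reliable.

*Proof.* See Appendix C. ∎

*Remark 1:* The statistics $G_t$ and $T_{t,i}$ are nonincreasing in every score. Theorem 2 therefore also holds for independent nominal scores that are stochastically larger than uniform.

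*2) Detection delay:* The following bounds cover every pre-change history, including the past noise.

**Theorem 3:**

(a) If $z\triangleq(Nms_w-h)/\varsigma>0$, then Algorithm 1 satisfies
$$J_\gamma\le\frac{w}{1-e^{-z^2/2}} .$$

(b) Suppose that $\log(2M)\le\kappa L$ and
$$q_i\triangleq8Mw_i\exp\Big(-\frac{\kappa^3L}{64KM}\Big)+\exp\Big(-\frac{\kappa^2L^2}{8\lambda_i^2Nw_i}\Big)<1 .$$
Then Algorithm 2 satisfies $J_\gamma\le(w_i+B_i)/(1-q_i)$ for all $\gamma\ge\gamma_i$.

*Proof.* See Appendix D. ∎

### C. Optimal Privacy-Anomaly Detection Tradeoff

Let $\zeta\to\infty$, and allow $N$, $\sigma$, and $\gamma$ to depend on $\zeta$. We consider two regimes.

- **Regime I:** $\gamma\le\bar\gamma$ for a constant $\bar\gamma<1/2$, $\ D^*\to\infty$, and $\log D^*=o(\sqrt L)$.
- **Regime II:** Regime I holds, $N/L\to\infty$, and $\gamma^2D_0\to\infty$.

Regime I includes fixed $N$, $\sigma$, and $\gamma$. Regime II includes fixed $\sigma/\sqrt N$ and $\gamma$ with $N/L\to\infty$. In Regime II,

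$$\frac{mD_0}{\sigma}=\sqrt{\frac{2L}N}\to0,\qquad\frac{D_0}{\sigma^2}=\frac{2L/N}{m^2D_0}\to0,\qquad D^*\sim D_0,\tag{9}$$

the last by Lemma 1(c). Thus $\sigma\to\infty$, and the delay is governed by privacy.

The first lower bound uses only the privacy of the alarm time. It applies even to a curator who sees every score.

**Theorem 4:** In Regime I, every $\zeta$-reliable detector whose stopping time is $1/(\sigma\sqrt N)$-GDP satisfies $J_\gamma\ge(1-o(1))D^*$.

*Proof.* See Appendix E. ∎

The second uses only (P1). It applies even if the operator sees every message and key.

**Theorem 5:** In Regime II, every $\zeta$-reliable one-way protocol satisfying (P1) has $J_\gamma\ge(\pi/2-o(1))D_0$.

*Proof.* See Appendix F. ∎

Privacy does not make a mechanism approximately linear, so Theorem 5 requires more than optimizing over filters. Its proof telescopes the likelihood ratio over consecutive change-points. This represents the evidence from an arbitrary node algorithm as partial sums of martingale increments, to which Eq. (6) applies.

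**Theorem 6 (main result):**

(a) In Regime I,
$$J^{\rm fb}\sim D^*(\gamma).$$
Moreover, if two anomaly sizes $\eta\le\eta'$ both satisfy Regime I, a single instance of Algorithm 2 achieves $J_\gamma\le(1+o(1))D^*(\gamma)$ uniformly over $\gamma\in[\eta,\eta']$.

(b) In Regime II,
$$J^{\rm ow}\sim\frac\pi2\,J^{\rm fb}\sim\frac\pi2\cdot\frac{\sigma\sqrt{2\log\zeta}}{\sqrt N\,\big(1-\sqrt{1-2\gamma}\big)},$$
and Algorithm 1, tuned to $\gamma$, attains this delay.

*Proof.* See Appendix G. ∎

*Remark 2:* Some condition on $N$ is necessary in (b). If $N=1$, the node can compute the requests of Algorithm 2 itself, so $J^{\rm ow}\sim J^{\rm fb}$ throughout Regime I.

## V. PERFORMANCE COMPARISON

Our comparison is analytical. The analysis in [1] models the released average as $\mathcal N(1/2,\theta^2)$ before the change and $\mathcal N(1/2-\gamma,\theta^2)$ after it, where $\theta=\sigma/\sqrt N$. In that model, Lorden's bound [2] shows that no stopping rule has a first-order delay below $2\theta^2L/\gamma^2$. Table II compares this value with Theorem 6.

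| Protocol | First-order delay |
|---|---|
| Best stopping rule in the Gaussian model of [1] | $2\theta^2\log\zeta/\gamma^2$ |
| Algorithm 1 (optimal one-way) | $(\pi/2)\,\theta\sqrt{2\log\zeta}/m$ |
| Algorithm 2 (optimal, also among trusted curators) | $\theta\sqrt{2\log\zeta}/m$ |

TABLE II: Delays at equal privacy, for fixed $\theta$ and $\gamma$ with $N/\log\zeta\to\infty$.

Since $m\ge\gamma$, a delay $D$ in the first row becomes at most $(\pi/2)\sqrt D$ in the second and $\sqrt D$ in the third.

For fixed $N$, $\sigma$, and $\gamma$, Eq. (5) instead gives $D^*=L/(N\max\psi)+O(1)$. The leading term does not involve $\sigma$. In this case the delay of Algorithm 2 is, to first order, independent of the privacy level.

## VI. CONCLUDING REMARKS

Under the privacy guarantees of [1] and the reliability condition in Eq. (2), we have found the first-order minimax delay with feedback in Regime I and without feedback in Regime II. Feedback allows an operator who sees only noisy sums to match a trusted curator. In Regime II, giving it up costs a factor of $\pi/2$.

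The one-way constant for $N$ comparable to $\log\zeta$ remains open, as does the effect of shared randomness. Our lower bounds concern GDP, and do not cover all protocols satisfying a single $(\epsilon,\delta)$ constraint. The constants in Theorem 3(b) are conservative. The cost of estimating the scores from finite training data, and of protecting those data, is not treated here.

## APPENDIX

### A. Proof of Lemma 1

We start with (c), reading the minimum as an infimum. Jensen's inequality gives $\Lambda_b(\lambda)\ge\lambda b/2$, so $\psi\le\lambda m$. Hence
$$D^*\ge\inf_{\lambda>0}\frac{L/N+\sigma^2\lambda^2/2}{\lambda m}=D_0 .$$
At $b=1-m$, Hoeffding's lemma gives $\psi\ge\lambda m-\lambda^2/8$. Let $d>0$ solve $d^2=D_0^2+dL/(2Nm^2)$, and take $\lambda=dm/(\sigma^2+d/4)$. Then
$$d\psi-\frac{\sigma^2\lambda^2}2\ge\frac{d^2m^2}{2(\sigma^2+d/4)}=\frac LN .$$
Thus $\psi>0$ at this point and $D^*\le d\le D_0+L/(2Nm^2)$.

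Next put $\bar p=1/2-\gamma$ and $\beta=\lambda/b$, so that
$$\psi=-\beta\bar p-\log\int_0^1e^{-\beta\min(p,b)}\,dp .$$
If $\psi>0$, then $b>\bar p$ and $e^{\beta\bar p}<\beta/(1-e^{-\beta})\le1+\beta$. The latter implies $\beta<2/\bar p^2$. For $\gamma\le\bar\gamma$, the number $1/D^*$ is therefore the maximum of $\psi/(L/N+\sigma^2\beta^2b^2/2)$ over a fixed compact rectangle of pairs $(\beta,b)$. This ratio is jointly continuous and nondecreasing in $\gamma$. Attainment, continuity, monotonicity, and $\lambda\le C$ follow.

The function $D^*\psi-\sigma^2\beta^2b^2/2$ attains its maximum $L/N$ at the minimizer. With $r_b=R(p>b)$, its derivatives in $b$ and $\beta$ are, respectively,
$$D^*\beta r_b-\sigma^2\beta^2b,\qquad D^*\big(\mathbb E_R[\min(p,b)]-\bar p\big)-\sigma^2\beta b^2 .$$
The first is negative at $b=1$. So the minimizer is interior and both derivatives vanish. This gives $r_b=\sigma^2\lambda/D^*$ and $\mathbb E_R[\min(p,b)]=\bar p+br_b$, which are the first two claims of (a). It also gives $\mathrm{KL}(R\|U)=\psi-\lambda r_b$, whence $L_1=(L+L_2)-2L_2=L-L_2$.

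Finally, $\mathrm{KL}(R\|U)=\int_0^\lambda x\Lambda_b''(x)\,dx$. Here $\Lambda_b''(x)$ is the variance of $u_b$ under a law with density at least $e^{-\lambda}$. Therefore
$$\Lambda_b''(x)\ge e^{-\lambda}(b/3-b^2/4)\ge e^{-\lambda}\bar p/12 .$$
Thus $\lambda^2\le C\,\mathrm{KL}(R\|U)$, and $L_1\le L$ completes (b). ∎

### B. Proof of Theorem 1

In Algorithm 1, changing $p_{s,n}$ changes $x_{s,n}$ by at most one. It therefore changes $f_{s+i,n}$ by at most $c_i$ for $0\le i<w$, and leaves all other values unchanged. By Eq. (6), the Euclidean sensitivity of the entire sequence is at most one. The noise variance is $\sigma^2$ at a node and $N\sigma^2$ in the sum. Lemma 2(a) gives (P1) and (P2).

In Algorithm 2, a score enters at most $K$ screening sums for each $i$. It enters at most one confirmation, since the nodes enforce disjoint confirmation windows. Each sum has sensitivity at most one, and whether it contains the score is known before its release. The squared node-level parameters add up to at most
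$$KM\cdot\frac{\kappa}{\sigma^2KM}+\frac{1-\kappa}{\sigma^2}=\frac1{\sigma^2}.$$
For the operator, every variance is $N$ times larger. Lemma 2(c) applies in both cases. Masking and stopping are post-processing. ∎

### C. Proof of Theorem 2

For Algorithm 1, fix $t\ge w$ and put $F_n=\sum_{i<w}c_if_{t-i,n}$. Nominally the $x_{s,n}$ are centered with variance at most $1/4$. Doob's $L^2$ inequality gives $\mathbb E f_{s,n}\le1$, so $\mathbb EF_n\le\|c\|_1\le\sqrt w$.

Changing the score of round $t-j$ changes $F_n$ by at most the convolution coefficient $(c*c)_j$, and $\|c*c\|_2^2\le\|c\|_1^2\|c\|_2^2\le w$. The bounded differences inequality [19] gives $\mathbb Ee^{a(F_n-\mathbb EF_n)}\le e^{a^2w/8}$. The noise in $G_t$ is independent of the scores and has law $\mathcal N(0,N\sigma^2)$. Hence $G_t$ is sub-Gaussian with variance proxy $\varsigma^2$ and mean at most $N\sqrt w$. It follows that $\mathbb P_\infty(G_t\ge h)\le1/(2\zeta)$.

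For Algorithm 2, regard $S_{t,i}$ and $V_{t,i}$ as drawn in round $t$ for every $i$, whether or not they are used. An alarm in round $t$ requires $T_{t,i}+V_{t,i}\ge h_i$ for some $i$ with $w_i\le t$. By Eq. (7) and the Chernoff bound at $\lambda_i$, each of these events has probability at most $1/(2M\zeta)$.

In both cases, a union bound gives $\mathbb P_\infty(\Gamma\le t)\le t/(2\zeta)$. This contains the median condition, and $\mathbb E_\infty[\Gamma]\ge\sum_{t\ge0}(1-t/(2\zeta))^+\ge\zeta$. ∎

### D. Proof of Theorem 3

Fix $t_0\ge\tau$ and condition on any history $\mathcal F_{t_0-1}$ with $\Gamma\ge t_0$. We bound the probability of no alarm in a period starting at $t_0$. Applying the bound to successive periods and summing a geometric series then proves the claims.

(a) For $0\le r<w$, we have $f_{t_0+r,n}\ge\sum_{i\le r}c_ix_{t_0+r-i,n}$. Hence
$$G_{t_0+w-1}\ge\sum_n\sum_{r<w}c_{w-1-r}\Big(\sum_{i\le r}c_ix_{t_0+r-i,n}+v_{t_0+r,n}\Big).$$
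The right side is independent of the history. By Eqs. (4) and (6), its mean is at least $Nm\sum_rc_{w-1-r}\bar c_r=Nms_w$. It involves $Nw$ scores, each through a coefficient in $[0,1]$ by the Cauchy-Schwarz inequality. It is thus sub-Gaussian with variance proxy $\varsigma^2$. The probability of no alarm in these $w$ rounds is at most $e^{-z^2/2}$.

(b) Let $t_1$ be the first multiple of $B_i$ with $t_1\ge t_0+w_i-1$. The interval $[t_0,t_1]$ has fewer than $w_i+B_i\le2w_i$ rounds. Evaluate $\psi$ and $L_2$ at level $i$. Eqs. (4), (5), and (7), with $1/(1-\kappa)\le1+2\kappa$, give
$$\lambda_i(\mathbb ET_{t_1,i}-h_i)\ge(1+2\kappa)(L+L_2)-L-\log(2M)-\frac{L_2}{1-\kappa}\ge\kappa L=4\lambda_ig_i .$$

Let $E$ be the event that $T_{t_1,i}\ge h_i+3g_i$ and that $|S_{t,j}|,|V_{t,j}|\le g_j$ for all $j$ and all $t\in[t_0,t_1]$. By Hoeffding's inequality, the first requirement fails with probability at most $\exp(-2g_i^2/(Nw_i))$, the second term of $q_i$. By Lemma 1(a), $S_{t,j}$ and $V_{t,j}$ have variance at most $2LKM/(\kappa\lambda_j^2)$. Each of the at most $4Mw_i$ noise requirements thus fails with probability at most $2\exp(-\kappa^3L/(64KM))$. So $E$ has conditional probability at least $1-q_i$.

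On $E$, any request for a level $j$ at a time $t\in[t_0,t_1]$ has $T_{t,j}\ge h_j+g_j$, and therefore produces an alarm. If no request occurs in $[t_0,t_1)$, then $t_c\le t_0-1\le t_1-w_i$ in round $t_1$. Level $i$ then qualifies, so a request is made. Hence $\Gamma\le t_1$ on $E$. ∎

### E. Proof of Theorem 4

For a window length $w$, let $A_\tau=\{\tau\le\Gamma<\tau+w\}$. If $\tau\le\zeta$, Eq. (2) gives $\mathbb P_\tau(\Gamma\ge\tau)=\mathbb P_\infty(\Gamma\ge\tau)\ge1/2$. Consequently, for any anomaly of size $\gamma$,

$$J_\gamma\ge\mathbb E_\tau[\Gamma-\tau+1\mid\Gamma\ge\tau]\ge w\big(1-2\,\mathbb P_\tau(A_\tau)\big).\tag{10}$$

Fix $\kappa\in(0,1/2)$, and put $w=\lfloor(1-\kappa)D^*\rfloor$ and $\mu=1/(\sigma\sqrt N)$. The interval $[1,\zeta]$ contains $\lfloor\zeta/w\rfloor$ disjoint windows. Hence some $\tau\le\zeta$ has

$$\mathbb P_\infty(A_\tau)\le1/\lfloor\zeta/w\rfloor=e^{-L+o(L)}.\tag{11}$$

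Use the notation of Lemma 1. Let $X$ be an array of independent scores that are uniform before $\tau$ and have law $R$ in rounds $\tau,\dots,\tau+w-1$. Obtain $X'$ by replacing every entry of this window that exceeds $b$ by zero. By Lemma 1(a), $X'$ follows an anomaly of size $\gamma$, which we take as $\mathbb P_\tau$.

The number $k$ of replaced entries is binomial with parameters $Nw$ and $\sigma^2\lambda/D^*$. Thus
$$\mu\,\mathbb Ek\le(1-\kappa)\sqrt{2L_2},\qquad\mu^2\operatorname{Var}k\le\lambda\le C .$$
Let $\ell(X)$ be the log-likelihood ratio of the law of $X$ to the nominal law. Its mean is at most $(1-\kappa)L_1$, and its variance is at most $Nw\lambda^2\le CL$.

Let $\phi(x)$ be the probability of $A_\tau$ on input $x$. Suppose that $\mathbb P_\tau(A_\tau)=\mathbb E\phi(X')\ge2a$ along a subsequence, for a constant $a>0$. Then $\phi(X')\ge a$ with probability at least $a$. By Chebyshev's inequality, for a large constant $C'$ the three events
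$$\phi(X')\ge a,\qquad\mu k\le(1-\kappa)\sqrt{2L_2}+C',\qquad\ell(X)\le(1-\kappa)L_1+C'\sqrt L$$
hold together with probability at least $a/2$. On their intersection, Lemma 2(a) and the Gaussian tail estimate give
$$\phi(X)\ge\Phi\big(\Phi^{-1}(a)-\mu k\big)\ge\exp\big(-(1-\kappa)^2L_2-O(\sqrt L)\big).$$
Since $L_1+L_2=L$,
$$\mathbb P_\infty(A_\tau)=\mathbb E\big[\phi(X)e^{-\ell(X)}\big]\ge\exp\big(-(1-\kappa)L-O(\sqrt L)\big).$$
This contradicts Eq. (11). So $\mathbb P_\tau(A_\tau)\to0$, and Eq. (10) gives $J_\gamma\ge(1-\kappa-o(1))D^*$. Let $\kappa\downarrow0$. ∎

### F. Proof of Theorem 5

Fix $\kappa\in(0,1/2)$, and put $w=\lfloor(1-\kappa)\pi D_0/2\rfloor$ and $\nu=1/\sigma$. By Eq. (9),

$$wm\nu=O(\sqrt{L/N})\to0,\qquad w\nu^2\to0,\qquad s_w^2m^2\nu^2\sim(1-\kappa)^2\,\frac{2L}{N} .\tag{12}$$

Let $Q$ be the law of $p\,\mathbb I\{p\le1-m\}$ for uniform $p$. Its mean is $(1-m)^2/2=1/2-\gamma$. We use the anomaly in which all post-change scores have law $Q$. All error terms below are uniform over nodes, times, and protocols.

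*Step 1: Consecutive change-points.* Fix a node. Let $P^t$ be the nominal law of its messages through round $t$, and let $P_j^t$ be their law when the change-point is $j$. By Lemma 2(b), $Z_j^t=dP_j^t/dP^t$ exists. It is a nominal martingale in $t$ for the filtration of the messages, and it equals one for $t<j$. Put $\xi_j^t=Z_j^t-Z_{j+1}^t$. We claim that, for $j\le t<j+w$,

$$\mathbb E_\infty[(\xi_j^t)^2]\le(1+o(1))m^2\nu^2,\qquad\mathbb E_\infty|\xi_j^t|^3=O(m^3\nu^3).\tag{13}$$

Take scores that are uniform before round $j$ and have law $Q$ after it. Let $H$ be the message law through round $t$ when the score of round $j$ is uniform on $(1-m,1]$. Let $H'$ be the law when that score is zero. Then $P_j^t-P_{j+1}^t=m(H'-H)$, so
$$\xi_j^t=m\rho Y,\qquad\text{where }\rho=\frac{dH'}{dH}-1,\quad Y=\frac{dH}{dP^t}.$$
Eq. (8) with $k=1$, together with $\nu\to0$, gives
$$\mathbb E_H\rho^2\le e^{\nu^2}-1,\qquad\mathbb E_H\rho^4=O(\nu^4),\qquad\mathbb E_H\rho^6=O(\nu^6).$$

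The inputs defining $H$ and $P^t$ can be coupled to differ in at most $1+wm+\Xi$ entries, where $\Xi$ is a centered binomial variable with parameters $w$ and $m$. By Hoeffding's lemma, for $0\le a<2/w$,
$$\mathbb Ee^{a\Xi^2}=\mathbb Ee^{\sqrt{2a}\,\omega\Xi}\le\mathbb Ee^{aw\omega^2/4}=(1-aw/2)^{-1/2}.$$
Eq. (8) with $F(x)=x^5$, followed by Eq. (12), now yields
$$\mathbb E_\infty Y^5\le\mathbb Ee^{10\nu^2(1+wm+\Xi)^2}\le\frac{e^{20\nu^2(1+wm)^2}}{\sqrt{1-10w\nu^2}}=1+o(1).$$
Since $\mathbb E_\infty Y^2\ge1$, we get $\mathbb E_H(Y-1)^2\le\mathbb E_\infty Y^3-1=o(1)$. By the Cauchy-Schwarz inequality,
$$\mathbb E_\infty[(\xi_j^t)^2]=m^2\,\mathbb E_H[\rho^2Y]\le m^2\Big(\mathbb E_H\rho^2+\sqrt{\mathbb E_H\rho^4\;\mathbb E_H(Y-1)^2}\Big),$$
$$\mathbb E_\infty|\xi_j^t|^3=m^3\,\mathbb E_H[|\rho|^3Y^2]\le m^3\sqrt{\mathbb E_H\rho^6\;\mathbb E_\infty Y^5}.$$
These prove Eq. (13).

*Step 2: Averaging over the change-point.* Write $Z_\tau=Z_\tau^{\tau+w-1}$ and $d_{j,t}=\xi_j^t-\xi_j^{t-1}$. Telescoping gives
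$$Z_\tau-1=\sum_{j=\tau}^{\tau+w-1}\xi_j^{\tau+w-1}=\sum_{t=\tau}^{\tau+w-1}\ \sum_{j=\tau}^td_{j,t}.$$
The first expression, Minkowski's inequality, and Eqs. (12) and (13) give

$$\mathbb E_\infty|Z_\tau-1|^3=O((wm\nu)^3)=o(L/N).\tag{14}$$

In the second expression, the inner sums are orthogonal martingale increments. Applying the Cauchy-Schwarz inequality to each, with weights $c_{t-j}$, gives
$$\mathbb E_\infty(Z_\tau-1)^2\le\sum_{t=\tau}^{\tau+w-1}\bar c_{t-\tau}\sum_{j=\tau}^t\frac{\mathbb E_\infty d_{j,t}^2}{c_{t-j}} .$$
Sum this over $1\le\tau\le\bar\tau\triangleq\lfloor\zeta\rfloor$. Only indices $j<\bar\tau+w$ occur. For $0\le k<w$, the total coefficient of $\mathbb E_\infty d_{j,j+k}^2$ is at most
$$\frac1{c_k}\sum_{r=k}^{w-1}\bar c_r=s_w^2,$$
by Eq. (6). Also $\sum_{k<w}\mathbb E_\infty d_{j,j+k}^2=\mathbb E_\infty[(\xi_j^{j+w-1})^2]$. Since $w=o(\bar\tau)$, Eqs. (12) and (13) imply

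$$\frac1{\bar\tau}\sum_{\tau\le\bar\tau}\mathbb E_\infty(Z_\tau-1)^2\le(1+o(1))(1-\kappa)^2\,\frac{2L}N .\tag{15}$$

*Step 3: Choosing the change-point.* Restore the node index and define
$$I_\tau=\frac12\sum_{n=1}^N\mathbb E_\infty\big[(Z_{\tau,n}-1)^2+|Z_{\tau,n}-1|^3\big].$$
By Eqs. (14) and (15), the average of $I_\tau$ over $\tau\le\bar\tau$ is at most $((1-\kappa)^2+o(1))L$. By Markov's inequality, for large $\zeta$ at least $\kappa\bar\tau/2$ indices have $I_\tau\le(1-\kappa)L$. The events $A_\tau$ of Appendix E satisfy $\sum_\tau\mathbb P_\infty(A_\tau)\le w$. Hence some $\tau\le\zeta$ has both

$$I_\tau\le(1-\kappa)L\qquad\text{and}\qquad\mathbb P_\infty(A_\tau)\le\frac{2w}{\kappa\bar\tau}=e^{-L+o(L)}.\tag{16}$$

*Step 4: Change of measure.* Put $\alpha=1+\kappa$. For all $x\ge0$,
$$x^\alpha\le1+\alpha(x-1)+\frac{\alpha\kappa}2\big((x-1)^2+|x-1|^3\big).$$
For $x\ge1$, this holds because the second derivative $\alpha\kappa x^{\alpha-2}$ is at most $\alpha\kappa$. For $x<1$, the Taylor remainder divided by $\alpha\kappa$ is at most
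$$\int_x^1\frac{y-x}y\,dy=\sum_{k\ge2}\frac{(1-x)^k}{k(k-1)}\le\frac{(1-x)^2+(1-x)^3}2 .$$

In a one-way protocol, the message sequences of different nodes are independent under both laws. Their joint likelihood ratio through round $\tau+w-1$ is therefore $\prod_nZ_{\tau,n}$. Since each factor has nominal mean one,
$$\mathbb E_\infty\prod_nZ_{\tau,n}^\alpha\le e^{\alpha\kappa I_\tau}.$$
The event $A_\tau$ is determined by these messages and independent randomness. Hölder's inequality and Eq. (16) give
$$\mathbb P_\tau(A_\tau)\le e^{\kappa I_\tau}\,\mathbb P_\infty(A_\tau)^{\kappa/\alpha}\le\exp\Big(-\frac{\kappa^3}{\alpha}L+o(L)\Big)\to0 .$$
By Eq. (10), $J_\gamma\ge(1-\kappa-o(1))\pi D_0/2$. Let $\kappa\downarrow0$. ∎

### G. Proof of Theorem 6

The lower bounds are Theorems 4 and 5. By Theorems 1 and 2, both algorithms are admissible, so it remains to choose their parameters.

(a) Fix $\kappa$. For each integer $k$ with $D^*(\eta')\le(1+\kappa)^k<(1+\kappa)D^*(\eta)$, take as a level the smallest $\gamma'\in[\eta,\eta']$ with $D^*(\gamma')\le(1+\kappa)^k$. It exists by Lemma 1. Every $\gamma\in[\eta,\eta']$ then has a level $\gamma_i\le\gamma$ with $D^*(\gamma_i)\le(1+\kappa)D^*(\gamma)$.

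In Regime I, $M=O(\log D^*(\eta))=o(\sqrt L)$ and $\log(Mw_i)=o(\sqrt L)$, while $L/M\gg\sqrt L$. Thus $\log(2M)\le\kappa L$ eventually, and the first term of $q_i$ tends to zero uniformly in $i$. Since $w_i\le(1+2\kappa)D^*(\gamma_i)+K$ and $D^*(\eta')\to\infty$, Lemma 1(b) gives $\lambda_i^2Nw_i=O(L)$. So the second term also tends to zero uniformly. As $B_i\le\kappa w_i$, Theorem 3(b) yields
$$J_\gamma\le(1+o(1))(1+\kappa)^2(1+2\kappa)D^*(\gamma)$$
uniformly on $[\eta,\eta']$. Let $\kappa$ tend to zero sufficiently slowly. The case $\eta=\eta'=\gamma$ gives $J^{\rm fb}\le(1+o(1))D^*$.

(b) Fix $\kappa>0$ and take $w=\lceil(1+\kappa)\pi D_0/2\rceil$. Then
$$Nms_w\ge(1+\kappa)NmD_0=(1+\kappa)\sigma\sqrt{2NL}.$$
Since $m^2D_0\to\infty$, we have $N\sqrt w=o(NmD_0)$. Eq. (9) gives $\varsigma\sim\sigma\sqrt N$. Hence $h\sim\sigma\sqrt{2NL}$ and $z\to\infty$. Theorem 3(a) gives $J_\gamma\le(1+\kappa+o(1))\pi D_0/2$, and again we let $\kappa$ tend to zero slowly. Finally, $J^{\rm fb}\sim D^*\sim D_0$ by (a) and Eq. (9). ∎
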